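# Two-Stage Runway Assignment with One or Two Rescheduling Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hupp, Kapolke, Liers, Martin and Weismantel model runway planning as a two-stage bipartite $b$-matching problem. Each aircraft has an interval of time windows in every scenario and may be moved only a bounded distance between the stages. We ask when this model needs integer programming at all. The answer depends on whether all aircraft have the same bound. For a fixed common bound and a fixed number of scenarios, feasibility can be decided in polynomial time, and the convex hull of the window loads has an extended formulation of polynomial size. If, in addition, every aircraft's worst-case earliest time lies within a fixed distance of its scheduled time, a linear program of polynomial size minimizes the expected delay cost exactly. With any two distinct fixed bounds, feasibility is NP-complete and the load polytope can have superpolynomial extension complexity. This holds already for one disturbed scenario and capacities at most one. We also show that none of the three restrictions in the positive result can be dropped unless P = NP.

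*Keywords:* two-stage assignment, $b$-matching, runway utilization, extended formulation, dynamic programming, complexity dichotomy

## 1. Introduction

Planning problems that resemble bipartite matching are often solved as mixed-integer programs, and one would like to know how much integrality they require. Bader et al. [1] and Paat et al. [2] give general methods for removing integrality constraints, and Cevallos et al. [3] prove limits to such reformulations. Hupp et al. [4] apply the approach of [1] to a runway model that builds on [5].

We study the version called *classic RunOPT* in [4]. There are aircraft $I=\{1,\dots,n\}$, time windows $J=\{1,\dots,m\}$, a nominal scenario $s=0$, and disturbed scenarios $s=1,\dots,N$. Window $j$ has capacity $b_j^s\in\mathbb Z_+$ in scenario $s$.

A *plan* is a vector $p=(p^0,\dots,p^N)\in J^{N+1}$. It is *$d$-fair* if $|p^s-p^0|\le d$ for all $s$. Aircraft $i$ has a rescheduling bound $d_i$ and vectors $l_i,r_i\in J^{N+1}$ of earliest and latest windows. A *schedule* gives each aircraft a $d_i$-fair plan $p_i$ such that

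$$l_i\le p_i\le r_i\quad(i\in I),\qquad u_j^s:=|\{i:p_i^s=j\}|\le b_j^s\quad(j\in J,\ 0\le s\le N).\tag{1}$$

Inequalities between vectors are componentwise. The incidence vector of a schedule has $x_{ij}^s=1$ exactly if $p_i^s=j$. We call $u$ its *load* and write $\mathcal P_{\rm load}$ for the convex hull of all loads. The aggregated variables in [4, (17)] are the differences $u_j^0-u_j^1$. As in [4], all capacities are listed in the input.

Aircraft $i$ also has a scheduled window $a_i$. We consider costs

$$c_i(p)=h(p)+\gamma\sum_{s=0}^N\pi_s\,g(p^s-a_i),\qquad g(t)=\begin{cases}t^2,&t\ge0,\\-t,&t<0.\end{cases}\tag{2}$$

Here $\gamma\ge0$, the weights $\pi_s\ge0$ sum to one, and $h$ is an arbitrary cost table shared by all aircraft. The delay objective of [4] is the case $h=0$. The table $h$ can express, for example, the number of reschedulings or their total distance. Put

$$e_i=\max_s l_i^s,\qquad \delta=\max_i|a_i-e_i|.$$

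Thus $\delta$ measures how far a worst-case earliest time can be from the scheduled time. It does not restrict the latest times.

For $N=1$ and unit capacities, [4, Theorem 3.2] retains one integrality constraint for each available aircraft–window pair. The hardness argument in [4] concerns a more general problem that contains the knapsack problem. The runway model has two further features: the available windows form intervals, and the experiments use the same bound $d=5$ for every aircraft. We ask whether these features make integrality constraints unnecessary, and obtain the following classification.

- **One bound.** Let $d_i=d$ for all $i$, with $d$ and $N$ fixed. Then feasibility is decidable in polynomial time and $\mathcal P_{\rm load}$ has a polynomial-size extended formulation. If $\delta$ is also fixed, a linear program of polynomial size minimizes the total cost (2). Capacities and interval lengths are arbitrary.
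- **Two bounds.** Fix any $0\le d<d'$ and allow $d_i\in\{d,d'\}$. Then feasibility is NP-complete and $\mathcal P_{\rm load}$ can have extension complexity $2^{\Omega(m^{1/8})}$, even for $N=1$.
- **The restrictions are needed.** With one bound, the problem becomes NP-hard if any one of $d$, $N$, $\delta$ is unrestricted. For $d$ and $N$, this holds already for feasibility.

The closest analogue we know is single-machine scheduling with release times and deadlines. That problem is polynomial for one job length [6] and for lengths $\{1,p\}$ [7], and NP-complete for two distinct non-unit lengths [8]. Bodlaender and van der Wegen [9] study chains of jobs with time lags, parameterized by the number of chains or of overlapping time intervals. Neither quantity is bounded here. We know of no earlier classification for the runway model, although we have not been able to consult the thesis [10].

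Section 2 treats one common bound and Section 3 treats two bounds. Section 4 proves the remaining hardness results.

## 2. Two-Stage *b*-Matching with One Common Rescheduling Bound

Throughout this section, $d_i=d$ for all $i$, and all plans are $d$-fair. Let $\bar b\ge1$ be an upper bound on the capacities. We may assume $\bar b\le n$.

**Theorem 2.1.** *There is a computable function $f$ such that the following can be done in time $(\bar b+1)^{f(d,\delta,N)}$ times a fixed polynomial in the input length. Given an instance with common bound $d$ and costs (2), one either detects infeasibility or computes an optimal schedule together with a linear system. The projection of this system onto the variables $x$ is a polytope $\mathcal P'$ with two properties:*

*a) Every vertex of $\mathcal P'$ is the incidence vector of a schedule.*

*b) For every schedule, some vertex of $\mathcal P'$ has the same load and no greater cost.*

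The polytope $\mathcal P'$ need not contain every schedule, but it contains an optimal one and projects onto $\mathcal P_{\rm load}$. Several consequences need no assumption on $\delta$.

**Corollary 2.2.** *Fix $N$ and a common bound $d$. Then $\mathcal P_{\rm load}$ has an extended formulation of polynomial size. In polynomial time, one can decide feasibility, minimize $\sum_i h(p_i)$, and minimize $\max_{i,s}g(p_i^s-a_i)$.*

*Proof.* Apply Theorem 2.1 with $\gamma=0$ and $a_i=e_i$, so that $\delta=0$. This gives all assertions but the last. An upper bound on $g(p_i^s-a_i)$ only shortens the intervals in (1), so the last objective is minimized by polynomially many feasibility tests. □

The proof of Theorem 2.1 builds on the interval dynamic programs for unit jobs of Baptiste [11] and Chrobak et al. [12]. There, an exchange argument shows that the position of one extreme job determines which other jobs lie on either side of it. In our setting, plans are only partially ordered, and such exchanges can fail near both ends of an aircraft's interval. We show that the resulting exceptions, however many aircraft they involve, are described by a bounded number of integers.

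### 2.1. Sorted Schedules

Put
$$\rho_i=\min_s r_i^s,\qquad w=4d+\delta+1,\qquad K=(2w+1)^{N+1},\qquad B=4w\bar b.$$
Two coordinates of a plan differ by at most $2d$. We may therefore tighten the data so that $l_i^s\ge e_i-2d$ and $r_i^s\le\rho_i+2d$.

The *head* of aircraft $i$ is $(a_i,l_i)$, its *tail* is $r_i$, and its *type* is the pair of both. At most $K$ heads have a given value of $a_i$, and at most $K$ tails have a given value of $\rho_i$. There are at most $mK$ plans. We number the aircraft in lexicographically nondecreasing order of $(a_i,\rho_i)$.

The *mean time* $\mu(p)=\sum_s\pi_sp^s$ is within $2d$ of every coordinate of $p$. Hence

$$p\ge l_i\ \Rightarrow\ \mu(p)\ge a_i-w,\qquad \mu(p)\ge a_i+w\ \Rightarrow\ p\ge l_i\text{ and }\min_sp^s\ge a_i+2d,\tag{3}$$

$$p\le r_i\ \Rightarrow\ \mu(p)\le\rho_i+w,\qquad \mu(p)\le\rho_i-w\ \Rightarrow\ p\le r_i,\tag{4}$$

$$\mu(q)\ge\mu(p)+4d\ \Rightarrow\ q\ge p.\tag{5}$$

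For a schedule, write $\mu_i=\mu(p_i)$. Any interval of length at most $3w$ contains the mean times of at most $B$ aircraft, because these aircraft use at most $4w$ nominal windows.

An *inversion* is a pair $(i,k)$ with $i<k$ and $\mu_k<\mu_i$. It is *removable* if both of the following hold:

(T) $p_k\le r_i$ and $p_i\le r_k$.

(H) The two aircraft have the same head, or else $\mu_k\ge a_i+w$ and $\mu_i\ge a_k+w$.

A schedule is *sorted* if it has no removable inversion. In a sorted schedule, the mean times within each type are nondecreasing in the index.

**Lemma 2.3.** *For every schedule, there is a sorted schedule with the same multiset of plans and no greater cost.*

*Proof.* Exchange the plans of a removable inversion $(i,k)$. The result is a schedule by (T), (H) and (3). Set $\varphi(t)=g(t-a_i)-g(t-a_k)$. The cost does not increase if

$$\sum_s\pi_s\varphi(p_k^s)\le\sum_s\pi_s\varphi(p_i^s).\tag{6}$$

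For equal heads, $\varphi=0$. Otherwise, (H) and (3) give $p_i^s\ge a_k+2d$ for all $s$. Since $g$ is convex and $a_i\le a_k$, the function $\varphi$ is nondecreasing. It is also affine on $[a_k,\infty)$.

If all coordinates of $p_k$ are at least $a_k$, then (6) follows from $\mu_k<\mu_i$. If one is smaller than $a_k$, all are smaller than $a_k+2d$. Then $p_k\le p_i$, and (6) follows again.

Each exchange strictly increases $\sum_i i\mu_i$, so repeated exchanges end in a sorted schedule. □

### 2.2. Describing the Aircraft That Overtake a Given Aircraft

For a schedule and an aircraft $i$, define

$$\theta_i=\mu_i-4d,\qquad L_i=\{k>i:\mu_k<\theta_i\}.$$

We shall list all sets $L_i$ that can occur in a sorted schedule. The following counting argument is used twice.

Let $C$ be a set of aircraft with an integer *key* that is constant on each type, with at most $K$ types per key value. Fix a linear order within each type. A subset $X\subseteq C$ is a *near-prefix* if it meets each type of $C$ in an initial segment and

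$$\operatorname{key}(k)<\operatorname{key}(k')+2w\qquad\text{for all }k\in X,\ k'\in C\setminus X.\tag{7}$$

**Lemma 2.4.** *One can list at most $(B+1)^{4wK}$ subsets of $C$ that include every near-prefix of size at most $B$.*

*Proof.* Let $|X|=t\ge1$, and let $\tau$ be the $t$-th smallest key in $C$, counted with multiplicity. Some member of $X$ has key at least $\tau$. By (7), every aircraft with key at most $\tau-2w$ belongs to $X$.

If $X$ had a member with key at least $\tau+2w$, it would also contain all aircraft with key at most $\tau$. This would give $|X|>t$.

At most $(4w-1)K$ types remain. The set $X$ is determined by $t$ and by its number of members in each of these types. All these numbers lie in $\{0,\dots,B\}$. □

**Lemma 2.5.** *Given $i$ and $\theta$, one can list a family $\mathcal F(i,\theta)$ of at most $(B+1)^{34w^2K^2}$ sets such that $L_i\in\mathcal F(i,\theta)$ for every sorted schedule with $\theta_i=\theta$. Each set is generated in polynomial time.*

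*Proof.* We consider only aircraft $k>i$. By (3), those with $a_k>\theta+w$ are outside $L_i$. By (4), those with $\rho_k<\theta-w$ are inside $L_i$. The others satisfy

$$a_k\le\theta+w,\qquad\rho_k\ge\theta-w.$$

We split them into three groups, which do not depend on the schedule.

*Group 1: $a_k>\theta-w$ and $\rho_k<\theta+2w$.* This group has at most $6w^2K^2$ types. The set $L_i$ meets each type in an initial segment by index. Its members in this group have mean times in $(\theta-2w,\theta)$, so each segment has length at most $B$. This leaves at most $(B+1)^{6w^2K^2}$ possibilities.

*Group 2: $a_k\le\theta-w$ and $\rho_k<\theta+2w$.* At most $3wK$ tails occur. Let $C$ consist of the aircraft in this group with one given tail, and put $X=C\setminus L_i$. Members of $X$ have mean times in $[\theta,\theta+3w)$, so $|X|\le B$.

We claim that $X$ is a near-prefix for the key $-a_k$, with each type ordered by decreasing index. Only (7) needs proof. Suppose that $k\in X$, $k'\in C\setminus X$ and $a_{k'}\ge a_k+2w$. Then $k<k'$ and $\mu_{k'}<\theta\le\mu_k$. This inversion satisfies (T), since the tails agree. It satisfies (H), since

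$$\mu_{k'}\ge a_{k'}-w\ge a_k+w,\qquad \mu_k\ge\theta\ge a_{k'}+w.$$

This is impossible in a sorted schedule.

*Group 3: $\rho_k\ge\theta+2w$.* Let $C$ consist of the aircraft in this group with one given head, and put $X=C\cap L_i$. We claim that $X$ is a near-prefix for the key $\rho_k$, with each type ordered by increasing index.

Suppose that $k\in X$, $k'\in C\setminus X$ and $\rho_k\ge\rho_{k'}+2w$. Then $k'<k$ and $\mu_k<\theta\le\mu_{k'}$. This inversion satisfies (H), since the heads agree. It satisfies (T) by (4), since

$$\mu_k<\theta\le\rho_{k'}-w,\qquad \mu_{k'}\le\rho_{k'}+w\le\rho_k-w.$$

This proves the claim.

It remains to bound $|X|$ and to identify the heads for which $X$ can be nonempty. Let $k\in X$. If $a_k>\theta-w$, then $a_k\in(\theta-w,\theta+w]$ and $\mu_k\in(\theta-2w,\theta)$.

If $a_k\le\theta-w$, consider the inversion $(i,k)$. By (5), $p_k\le p_i\le r_i$. Moreover, $\mu_i=\theta+4d\le\rho_k-w$, so $p_i\le r_k$. Thus (T) holds. We also have $\mu_i\ge a_k+w$. Since (H) must fail, $\mu_k<a_i+w$. Together with $\mu_k\ge a_k-w$ and $a_k\ge a_i$, this gives

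$$a_k\in[a_i,a_i+2w),\qquad\mu_k\in[a_i-w,a_i+w).$$

Consequently, $X$ is empty except for at most $4wK$ heads known in advance. For each of these heads, $|X|\le B$.

Applying Lemma 2.4 to the at most $7wK$ sets $C$ from Groups 2 and 3 gives the total exponent $6w^2K^2+7wK\cdot4wK=34w^2K^2$. □

### 2.3. A Formulation without Integrality Constraints

A *state* is a pair $(S,\beta)$, where $S\subseteq I$ and $\beta$ is a nonnegative capacity vector. Let $\chi(p)$ denote the load of a single plan. A *transition* from a state with $S\ne\emptyset$ gives aircraft $i=\min S$ a plan $p$ with $l_i\le p\le r_i$. It also selects two child states such that

$$S=\{i\}\,\dot\cup\,S_1\,\dot\cup\,S_2,\qquad \chi(p)+\beta_1+\beta_2\le\beta.\tag{8}$$

A *derivation* of a state is a binary tree of transitions that starts at this state and whose leaves have empty aircraft sets. By (8), every derivation of $(I,b)$ yields a schedule.

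**Lemma 2.6.** *One can list a set $\Sigma$ of $(B+1)^{O(w^2K^2)}(nm)^{O(1)}$ states such that every sorted schedule arises from a derivation of $(I,b)$ within $\Sigma$.*

*Proof.* Fix a sorted schedule. We build a tree whose nodes carry a set $S$ and an interval $[\theta^-,\theta^+)$, maintaining two invariants.

(i) For some index $t$, we have $S=\{k\ge t:\theta^-\le\mu_k<\theta^+\}$. Each finite endpoint equals $\theta_{i'}$ for some $i'<t$.

(ii) Every aircraft outside $S$ whose mean time lies in the interval has mean time at most $\theta^-+4d$.

The root has $S=I$ and infinite endpoints. At a node with $S\neq\emptyset$, let $i=\min S$ and $\theta=\max\{\theta^-,\theta_i\}$. Then $\theta^-\le\theta\le\mu_i<\theta^+$. The children receive the intervals $[\theta^-,\theta)$ and $[\theta,\theta^+)$, and $S\setminus\{i\}$ is split according to mean time. Invariant (i) holds with $t=i+1$. Invariant (ii) persists because $i$ lies in the second interval and $\mu_i\le\theta+4d$.

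Call window $j$ *inner* for a node if $\theta^-+6d<j<\theta^+-2d$. By (ii), only aircraft of $S$ use an inner window, in any scenario. Set $\beta_j^s=b_j^s$ for inner windows. For all other windows, let $\beta_j^s$ be the load caused by $S$. The root receives $\beta=b$.

We check the inequality in (8) at window $j$. If $j$ is inner for one child, it is inner for the parent and not for the other child. No aircraft outside the first child uses it, so both sides equal $b_j^s$. If $j$ is inner for neither child, the left side is the load of $S$, which is at most $\beta_j^s$. The tree is therefore a derivation.

We now list its possible states. Each finite endpoint has the form $\mu(p)-4d$ and so has at most $mK$ possible values. If $\theta^-=\theta_{i'}$ and $\theta^+=\theta_{i''}$ as in (i), then

$$S=\{t,\dots,n\}\cap(L_{i''}\setminus L_{i'}).$$

For the endpoints $-\infty$ and $+\infty$, replace the corresponding set by $\emptyset$ and $I$, respectively. Lemma 2.5 lists the candidates for $L_{i'}$ and $L_{i''}$.

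The endpoints determine $\beta$ outside the ranges $[\theta^--2d,\theta^-+6d]$ and $[\theta^+-2d,\theta^++2d]$: it equals $b$ on inner windows and zero elsewhere. These ranges contain at most $12d+2$ windows, which leaves at most $(\bar b+1)^{(12d+2)(N+1)}$ choices. Enumerating all these data gives $\Sigma$. □

The last step is the passage from a dynamic program to a linear program due to Martin, Rardin and Campbell [13]. We include the argument.

*Proof of Theorem 2.1.* List all transitions within $\Sigma$; there are at most $mK|\Sigma|^3$. Compute a cheapest derivation of each state in order of increasing $|S|$. By Lemmas 2.3 and 2.6, this detects infeasibility or finds an optimal schedule. Since $B+1\le(\bar b+1)^{4w}$, the running time has the stated form.

Suppose the instance is feasible. Delete all states without a derivation, together with the transitions that involve them. Introduce a variable $\xi_\tau\ge0$ for each remaining transition. For every state $\alpha$ with a nonempty aircraft set, require

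$$\sum_{\tau\text{ starts at }\alpha}\xi_\tau-\sum_{\tau\text{ has child }\alpha}\xi_\tau=\begin{cases}1,&\alpha=(I,b),\\0,&\text{otherwise.}\end{cases}\tag{9}$$

Let $x_{ij}^s$ be the sum of $\xi_\tau$ over the transitions that give $i$ a plan with $p^s=j$.

Any linear objective in $x$ induces transition costs $c_\tau$. Let $V(\alpha)$ be the least cost of a derivation of $\alpha$, which is zero for an empty aircraft set. A transition from $\alpha$ to $\alpha_1,\alpha_2$ satisfies
$$c_\tau\ge V(\alpha)-V(\alpha_1)-V(\alpha_2).$$
Multiplying by $\xi_\tau$, summing, and using (9) gives $\sum_\tau c_\tau\xi_\tau\ge V(I,b)$. The incidence vector of a cheapest derivation satisfies (9) and attains equality.

Hence the projection is the convex hull of the schedules derivable within $\Sigma$. This proves a), and b) follows from Lemmas 2.3 and 2.6. □

The exchanges preserve the multiset of plans. The proof therefore also applies if all aircraft are restricted to the same subset of the $d$-fair plans. This covers bounds that depend on the scenario or on the direction of the move.

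## 3. Two-Stage *b*-Matching with Two Rescheduling Bounds

We now allow two classes of aircraft. Recall that the *extension complexity* of a polytope is the least number of inequalities in an extended formulation. It does not increase when passing to a face or a projection.

**Theorem 3.1.** *Fix integers $0\le d<d'$. Consider instances with $N=1$, bounds $d_i\in\{d,d'\}$ and capacities in $\{0,1\}$, in which every aircraft has the same interval in both scenarios.*

*a) Deciding feasibility is NP-complete.*

*b) For arbitrarily large $m$, there are such instances with $n\le m$ for which $\mathcal P_{\rm load}$ has extension complexity $2^{\Omega(m^{1/8})}$.*

Zero capacities are only a convenience. Raising every capacity by one and fixing one extra aircraft in every window gives an equivalent instance.

As in the reduction of Elffers and de Weerdt [8], each class carries information through its own nested time intervals. We use the following intermediate problem. A *cell system* consists of:

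- cells $1,\dots,T$, each with a variable $\eta_t\in\{0,1\}$ and a literal $\lambda_t\in\{\eta_t,1-\eta_t\}$;
- a set of arcs $(t,t')$ with $t<t'$, which is *noncrossing*: no two arcs $(t_1,t_1')$, $(t_2,t_2')$ satisfy $t_1<t_2<t_1'<t_2'$;
- a laminar family of intervals $W$ of cells, with integer demands $0\le D(W)\le T$.

A *solution* satisfies $\eta_t\le\eta_{t'}$ for all arcs and $\sum_{t\in W}\lambda_t\ge D(W)$ for all intervals in the family.

**Lemma 3.2.** *From a cell system, one can construct in polynomial time an instance as in Theorem 3.1, with $m=O(T)$ and distinguished load coordinates $y_1,\dots,y_T$. Every schedule yields a solution with $y\le\lambda$, and every solution yields a schedule with $y=\lambda$.*

*Proof.* Call aircraft with bound $d$ *red* and those with bound $d'$ *blue*. Create *sites* $q=1,\dots,2T$ with centers $j_q=4d'q$. A *light* site has capacity one at $j_q$ in both scenarios. A *heavy* site has, in addition, capacity one at $j_q-d'$ in scenario 0 and at $j_q+d'$ in scenario 1. All other capacities are zero.

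No $d'$-fair plan uses two different sites. At site $q$, a red aircraft must take $(j_q,j_q)$, which excludes all other aircraft. A heavy site also offers the two compatible blue plans $(j_q-d',j_q)$ and $(j_q,j_q+d')$. Thus a site without a red aircraft has one blue place if it is light and two if it is heavy. An aircraft with *range* $[q,q']$ receives the interval $[j_q-d',j_{q'}+d']$ in both scenarios.

Demands on a laminar family of ranges are encoded by a *batch* of aircraft. Process the ranges in order of increasing size. For each range, add just enough aircraft with that range so that the number of batch aircraft whose ranges lie inside it reaches the demand.

The batch fits into a given set of places if and only if every range contains at least as many places as it demands. Necessity is immediate. For sufficiency, place the aircraft in their order of creation. Whenever a range receives new aircraft, the number of batch aircraft with ranges inside it equals its demand. All earlier aircraft have ranges inside it or disjoint from it, so enough places are free.

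Cell $t$ consists of sites $2t-1$ and $2t$. Make the right site heavy if $\lambda_t=\eta_t$, and the left site heavy otherwise. The other site is light. Introduce:

1. one blue aircraft per cell, whose range is that cell;
2. a red batch with demand $T$ on $[1,2T]$ and demand $t'-t$ on $[2t,2t'-1]$ for every arc $(t,t')$;
3. a blue batch with demand $D(W)$ on the sites of each interval $W$.

The red ranges are laminar because the arcs are noncrossing. Let $y_t$ be the nominal load of window $j_q-d'$, where $q$ is the heavy site of cell $t$.

Consider a schedule. By item 1, each cell contains at most one red aircraft. By item 2, it contains exactly one. Set $\eta_t=1$ if this aircraft uses the left site, and $\eta_t=0$ otherwise. The number of red aircraft in $[2t,2t'-1]$ is

$$(1-\eta_t)+(t'-t-1)+\eta_{t'}.$$

This is at least $t'-t$ exactly if $\eta_t\le\eta_{t'}$. After the aircraft of item 1 are placed, cell $t$ has $\lambda_t$ blue places left. Hence all interval demands hold. Also, $y_t=1$ requires a blue aircraft at the heavy site, so $y_t\le\lambda_t$.

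Conversely, a solution selects one red site per cell by the same rule. Place the aircraft of item 1 at the other site, using $(j_q-d',j_q)$ if that site is heavy. Both batches fit by the criterion above, and $y=\lambda$. □

We reduce from planar monotone 3-SAT, which is NP-complete by de Berg and Khosravi [14]. In this problem, each clause has at most three literals, all positive or all negative. The input includes a crossing-free drawing with the variables on a line, the positive clauses above it, and the negative clauses below it.

We need only the following property of the drawing. On each side of the line, the occurrences of variables are ordered consistently with the order of the variables, and the occurrences of two different clauses never interleave.

*Proof of Theorem 3.1.* a) Membership in NP is clear. Given a formula, list its positive occurrences from left to right, followed by its negative occurrences from right to left. *Link* each occurrence to the next occurrence of the same variable in this list. The links are noncrossing: those within one half of the list join neighbors, and those between the halves are nested.

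Let $M$ be one more than the number of occurrences. We build a cell system as follows.

- Replace each occurrence by a *block* of $2M$ cells, with arcs between consecutive cells. The first $M$ cells have $\lambda_t=\eta_t$, and the last $M$ have $\lambda_t=1-\eta_t$. The $M$-th cell is the *center*, and its variable is the *value* of the block.
- For a positive clause, insert one cell per literal immediately before its first block, with $\lambda_t=\eta_t$. Join these cells to the centers of its blocks by nested arcs, one per cell.
- For a negative clause, insert one cell per literal immediately after its last block, with $\lambda_t=1-\eta_t$. Join the centers of its blocks to these cells in the same way.
- Give the interval formed by the cells of each clause demand 1.
- For each link, take the interval that starts just after the center of its first block and ends at the center of its second block. Give it demand $M(k+1)$, where $k$ is the number of blocks strictly between the two.

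The arcs are noncrossing because clauses do not interleave. The intervals are laminar because the links are noncrossing.

Suppose the formula has a satisfying assignment. Give every block cell and clause cell the truth value of its variable. All arcs and clause demands are satisfied. Every block has $\lambda$-sum $M$, and the two half-blocks at the ends of a link together contribute $M$. So the link demands hold as well.

Conversely, take a solution of the cell system. In a block of value 1, the second half has $\lambda$-sum zero. In a block of value 0, the first half has $\lambda$-sum zero. Every block thus contributes at most $M$.

If a link led from value 1 to value 0, its interval would receive at most $Mk$ from blocks and less than $M$ from clause cells. This is below its demand. The values of the blocks of each variable are therefore nondecreasing along the list.

Set a variable to true exactly if one of its positive blocks has value 1. Each positive clause has a cell with $\eta_t=1$, hence a block of value 1, and is satisfied. Each negative clause has a cell with $\eta_t=0$, hence a block of value 0. All positive blocks of that variable come earlier and have value 0, so this clause is satisfied too. Lemma 3.2 completes the reduction.

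b) We first show that a face of $\mathcal P_{\rm load}$ projects onto the convex hull of the satisfying assignments. We may assume that every variable occurs. For a variable, let $t$ be the center of its first block, and let $t'$ be the cell following the center of its last block. By the monotonicity just proved, every schedule satisfies

$$y_t+y_{t'}\le\eta_t+1-\eta_{t'}\le1.$$

Consider the face on which $y_t+y_{t'}=1$ for every variable. For a schedule on this face, all blocks of the variable have value $y_t$, so these coordinates form a satisfying assignment. Every satisfying assignment arises in this way, by the construction in a) and Lemma 3.2.

Avis and Tiwary [15, Section 3.4] construct cubic planar graphs with $O(k)$ vertices whose stable set polytopes have extension complexity $2^{\Omega(k^{1/4})}$. Every planar graph of maximum degree at most four can be drawn without crossings with its vertices on a line and each edge entirely above or below that line [16].

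In such a drawing, replace each vertex $v$ by adjacent variables $v,v'$ with clauses $v\vee v'$ and $\neg v\vee\neg v'$. Encode an upper edge $v_1v_2$ by $v_1'\vee v_2'$ and a lower edge by $\neg v_1\vee\neg v_2$. This is a planar monotone formula of size $O(k)$, and its satisfying assignments project onto the stable sets.

The resulting instance has $m=O(k^2)$. It is feasible and has capacities at most one, so $n\le m$. The stated bound follows. □

## 4. One Common Bound with Unrestricted Parameters

For fixed $d$, $N$ and $\delta$, Theorem 2.1 gives a polynomial algorithm. Each of these three restrictions is necessary unless P = NP.

**Theorem 4.1.** *Let all aircraft have the same bound $d$.*

*a) For $N=1$ and $d$ part of the input, feasibility is NP-complete.*

*b) For every fixed $d\ge1$ and $N$ part of the input, feasibility is NP-complete.*

*c) For every fixed $d\ge1$, $N=1$ and unrestricted $\delta$, minimizing $\sum_i\big(g(p_i^0-a_i)+g(p_i^1-a_i)\big)$ is NP-hard, even if $a_i=l_i^0$ for all $i$.*

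*Proof.* Capacities not specified below are zero.

a) We use numerical three-dimensional matching, which is strongly NP-complete [17]. The input consists of multisets $A_1,A_2,A_3$, each with $k$ integers in $[1,Z]$, of total sum $kZ$. The task is to partition them into triples of sum $Z$, with one element from each multiset.

Create an aircraft for every triple of elements $(\alpha_1,\alpha_2,\alpha_3)\in A_1\times A_2\times A_3$ of sum $Z$, distinguishing copies of equal numbers. Its intervals are $[\alpha_1,2Z+\alpha_3]$ in scenario 0 and $[\alpha_2,3Z]$ in scenario 1. Set $d=Z$.

For $j\le Z$, let $b_j^0$ and $b_j^1$ be the multiplicities of $j$ in $A_1$ and $A_2$. Let $b^0_{2Z+j}$ be the number of aircraft with $\alpha_3=j$, minus the multiplicity of $j$ in $A_3$. If this number is negative, the input is a no-instance. Finally, set $b^1_{3Z}=n$.

Given a partition, assign $(\alpha_1,\alpha_2)$ to its triples and $(2Z+\alpha_3,3Z)$ to all other aircraft. This is a schedule.

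Conversely, every schedule fills all nominal capacities, since they sum to $n$. Fairness places each aircraft either *early*, in $[1,Z]$, in both scenarios, or *late* in both. Exactly $k$ aircraft are early, so they also fill the early capacities of scenario 1.

Sum $\alpha_1\le p^0$ and $\alpha_2\le p^1$ over the early aircraft, and $p^0-2Z\le\alpha_3$ over the late aircraft. This gives

$$\sum_{\text{early}}\alpha_t\le\sum_{\alpha\in A_t}\alpha\qquad(t=1,2,3).$$

Both sides add up to $kZ$ over $t$, so all the summed inequalities are tight. Hence the early triples use exactly the multisets $A_1,A_2,A_3$.

b) Given a graph on $n$ vertices and an integer $k\le n$, create one aircraft per vertex. Each has nominal interval $[1+d,1+2d]$, and the two endpoints have capacities $n-k$ and $k$.

Create one scenario per edge. In it, the two aircraft of the edge have interval $[1,1+d]$, and all others are fixed to $1+2d$. The windows $1$, $1+d$, $1+2d$ have capacities $2$, $1$, $n$.

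This scenario can be completed fairly unless both aircraft of the edge have nominal window $1+2d$. A schedule therefore exists exactly if the graph has a stable set of size $k$.

c) Satisfiability remains NP-complete when every variable occurs at most three times [18]. After removing variables that occur with only one sign and complementing others, each variable has one negative occurrence and at most two positive ones.

Create $H$ *stations* in the following order: one per clause, one spare station, and one per variable. Each occurrence gives an aircraft whose *end stations* are those of its clause and its variable. Each variable also gives two dummy aircraft, whose end stations are the spare station and that of the variable.

Put $\Lambda=8dnH$ and $C=2H\Lambda$. Place the stations at windows $(H+1)\Lambda,\dots,2H\Lambda$, and let $m=C+d$. The capacities agree in both scenarios:

- a clause with $k$ literals has capacity $k-1$;
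- the spare station has capacity equal to the number of clauses;
- a variable station at $t$ has capacity one at each of $t$ and $t+d$.

The capacities sum to $n$, so every schedule fills all stations. Since $\Lambda>2d$, each aircraft uses a single station.

An aircraft with end stations $t'<t''$ receives $l^1=t'$ and $a=l^0=C-(t'+t'')/2$. This is a positive integer preceding all stations. Its vector of latest windows is

- $(t'',t'')$ for a negative occurrence;
- $(t'',t''+d)$ or $(t''+d,t'')$ for the first or second positive occurrence, respectively;
- $(t''+d,t''+d)$ for a dummy.

Any two aircraft of a variable fit into its station together, unless one is its negative occurrence and the other is a positive one.

The formula is satisfiable exactly if some schedule puts all aircraft at their end stations. Indeed, in such a schedule every clause sends one occurrence to its variable station, and these literals are consistent. Conversely, send one true literal of each clause to its variable station and fill the variable stations with dummies. The number of remaining dummies is the number of clauses, so they fit into the spare station.

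An aircraft at station $t\in[t',t'']$ costs $2(t-a)^2$ plus a term in $[0,4dm]$. Furthermore,

$$(t-a)^2=(2t^2-2Ct)+(t-t')(t''-t)+(t't''+a^2).$$

Summed over all aircraft, the first term is independent of the schedule, because all stations are full. The last term is also independent of the schedule. The total cost thus equals

$$\Gamma+2\sum_{\text{aircraft}}(t-t')(t''-t)+\varepsilon,$$

where $\Gamma$ is computable in polynomial time and $0\le\varepsilon\le4dmn\le12dnH\Lambda<2\Lambda^2$. Each product is zero at an end station and at least $\Lambda^2$ at any station in between. A schedule of cost below $\Gamma+2\Lambda^2$ therefore exists exactly if the formula is satisfiable. □

## Conclusions

Fix a number $N\ge1$ of disturbed scenarios and a nonempty finite set of permitted rescheduling bounds. If this set has one element, feasibility of the classic runway model is polynomial and its load polytope has polynomial extension complexity. Otherwise, feasibility is NP-complete and the extension complexity is superpolynomial in the worst case.

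For the experiments in [4] with one resource constraint per aircraft, the positive result covers feasibility and minimization of the largest delay cost. It covers the expected delay objective only for bounded $\delta$, which the random instances of [4] do not guarantee.

The exponent in Theorem 2.1 is large, and we make no claim about practical running times. It remains open whether the degree of the polynomial can be made independent of $d$ when capacities are unrestricted.
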